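# How Many Samples per Source? Closeness Testing and Entropy Estimation from Non-Identical Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Many data sets are assembled from sources that each contribute a few samples from their own distribution. For testing whether the average source equals a known distribution, two samples per source are known to be as good as i.i.d. data. We show that this fails for closeness testing and for entropy estimation, and we determine the loss. On $k$ symbols, closeness testing with two samples per source requires $k^{3/4}/\varepsilon^{3/2}+\sqrt k/\varepsilon^2$ sources, up to a factor $O(\sqrt{\log k})$. A third sample restores the i.i.d. exponent $2/3$. For entropy, with $c$ samples per source and $N$ in total, the minimax squared error is of order $(k/NL)^2+(\log k)^2/N$ when $NL\ge k$, where $L=\min(c,\log k)$. No constant $c$ therefore permits sublinear entropy estimation.

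## 1 Introduction

Practitioners often need to decide whether two populations differ, or to measure how diverse a population is. With i.i.d. data, both tasks need far fewer samples than there are possible outcomes. Real data, however, is often collected from many users, devices or time periods. Each source has its own distribution and supplies only a few samples, while the question concerns the average over all sources.

Garg et al. [6] formalized this setting and found a sharp transition. With one sample per source, testing whether the average is uniform needs linearly many sources. With two, the i.i.d. sample complexity is recovered [4, 6]. This leaves two basic questions. Do two samples still suffice when both distributions are unknown? And does sublinear *estimation* survive with a constant number of samples per source?

In this paper, we answer both questions negatively and give matching upper bounds, up to a factor $O(\sqrt{\log k})$ for the first. The number of sources needed for closeness testing is as follows.

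| Samples per source | Sources needed | Reference |
|---|---|---|
| $1$ | $\Omega(k)$ | [6] |
| $2$ | $\tilde\Theta(k^{3/4}/\varepsilon^{3/2}+\sqrt k/\varepsilon^2)$ | Theorems 5.3 and 6.1 |
| $\ge3$, constant | $\Theta(k^{2/3}/\varepsilon^{4/3}+\sqrt k/\varepsilon^2)$ | Theorem 5.3 and [3] |

For entropy, the familiar gain of a factor $\log k$ over the plug-in estimator becomes $\min(c,\log k)$ (Theorems 7.2 and 7.3). Our lower bounds apply to all procedures, including those that know the source of every sample.

## 2 Related Work

The closest work is that of Garg et al. [6]. They test identity with $O(\sqrt k/\varepsilon^2+1/\varepsilon^4)$ sources and two samples each, and they extend their approach to a sublinear closeness tester. De Palma et al. [4] remove the term $1/\varepsilon^4$ and study a quantum analogue. To our knowledge, the best previous lower bounds for unrestricted procedures with at least two samples per source were the i.i.d. ones.

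For i.i.d. data, closeness testing was studied in [2, 11] and settled by Chan et al. [3]. Our tester uses the flattening technique of Diakonikolas and Kane [5]. With three samples per source this is routine, and the new part is the two-sample case.

The i.i.d. complexity of entropy estimation is due to Valiant and Valiant [10], Wu and Yang [13], and Jiao et al. [8]. We use the polynomial approximation scheme of [8, 13] and the moment-matched priors of [13]. The fact that $c$ samples reveal only $c$ moments also underlies the work of Tian et al. [9].

Pooling data from several distributions is central to multiple importance sampling [12] and to off-policy evaluation. There, Agarwal et al. [1] bound the variance of a pooled linear estimator through the average logging policy. Lemma 4.1 is a multilinear version of that calculation, combined with Hoeffding's decomposition [7].

## 3 Problem Setting

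There are $T$ unknown distributions $p_1,\dots,p_T$ on $[k]$, $k\ge2$, called *sources*. We observe $c$ samples from each, all independent and labeled by source. Let $N=cT$ and $p=\frac1T\sum_tp_t$.

**Definition 3.1 (Closeness Tester).** A closeness tester also receives $c$ samples from each of $q_1,\dots,q_T$, whose average is $q$. With probability at least $2/3$, it must accept if $p=q$ and reject if $\|p-q\|_1\ge\varepsilon$.

**Definition 3.2 (Entropy Risk).** Let $\varphi(z)=z\log(1/z)$ and $H(p)=\sum_x\varphi(p(x))$. The risk is
$$\mathcal R=\inf_{\hat H}\sup_{p_1,\dots,p_T}\mathbb E(\hat H-H(p))^2 .$$

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\lesssim,\asymp$ hide such constants. Auxiliary notation is local to each section. Since the sources may be identical, i.i.d. lower bounds carry over. We use the following known results.

- **(F1)** [3] For small $\varepsilon$, i.i.d. closeness testing needs $\Omega(k^{2/3}/\varepsilon^{4/3}+\sqrt k/\varepsilon^2)$ samples.
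- **(F2)** [13] The i.i.d. entropy risk is $\asymp(k/(N\log k))^2+(\log k)^2/N$ if $N\ge k/\log k$, and $\gtrsim1$ otherwise.
- **(F3)** [13] The best degree-$D$ uniform approximation of $\varphi$ on $[0,4]$ has error $O(D^{-2})$.
- **(F4)** [13] For every large $D$ there are $\beta\asymp D^{-2}$ and random variables $X,X'\in[\beta,1]$ whose first $D$ moments agree and which satisfy $\mathbb E\log(1/X)-\mathbb E\log(1/X')\gtrsim1$.
- **(F5)** (Chernoff) Let $n\hat a$ be a sum of independent Bernoulli variables with total mean $na$. Then $I=\hat a\log(\hat a/a)-\hat a+a$ satisfies $\Pr(nI\ge y)\le2e^{-y}$. Also, $I\ge(\sqrt{\hat a}-\sqrt a)^2$.

## 4 Pooled Polynomial Estimator

Treating the samples as i.i.d. introduces bias. As a toy example, take $T=c=2$, with the sources being point masses on different symbols. Then $\|p\|_2^2=1/2$, but the fraction of colliding pairs is always $1/3$. We will correct this by reweighting. The following lemma controls the resulting variance and is also used in our lower bound.

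For a power series $Q$ on $\mathbb R^k$ and $\omega\in\mathbb R_+^k$, let
$$\|Q\|_\omega^2=\sum_{\kappa\in\mathbb N^k}\frac{\omega^\kappa\,(\partial^\kappa Q(0))^2}{\kappa!}.$$
This quantity is multiplicative over factors in different variables.

**Lemma 4.1 (Pooling).** *Let $\xi_1,\dots,\xi_n$ be independent centered vectors with $\sum_i\mathbb E\xi_i\xi_i^\top\preceq\operatorname{diag}(\omega)$. For $S\subseteq[n]$, let $Q[S]=\nabla^{|S|}Q(0)[\xi_i:i\in S]$. Then the variables $Q[S]$ are orthogonal, and*
$$\sum_{S\ne\emptyset}\mathbb E\,Q[S]^2\le\|Q\|_\omega^2-Q(0)^2 .$$

*Proof.* For orthogonality, integrate over an index that lies in only one of the two sets. Now let $A=\nabla^rQ(0)$ and $\Gamma_i=\mathbb E\xi_i\xi_i^\top$. For $S=\{i_1,\dots,i_r\}$ we have $\mathbb E\,Q[S]^2=\langle A,(\Gamma_{i_1}\otimes\dots\otimes\Gamma_{i_r})A\rangle$. This expression is also nonnegative when indices repeat. Summing over all ordered tuples gives
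$$r!\sum_{|S|=r}\mathbb E\,Q[S]^2\le\Big\langle A,\big(\textstyle\sum_i\Gamma_i\big)^{\otimes r}A\Big\rangle\le\langle A,\operatorname{diag}(\omega)^{\otimes r}A\rangle .$$
Divide by $r!$ and sum over $r\ge1$. ∎

**Definition 4.2 (Pooled Estimator).** Denote the samples by $X_1,\dots,X_N$. For a set $S$ with $s_t$ samples from source $t$, let $w(S)=\prod_t(T^{s_t}(c)_{s_t})^{-1}$, where $(c)_s$ is the falling factorial. For a polynomial $\Phi$ of degree at most $c$, define
$$\hat\Phi=\sum_Sw(S)\,\nabla^{|S|}\Phi(0)[\mathbf e_{X_i}:i\in S].$$

**Proposition 4.3 (Bias and Variance of the Pooled Estimator).** *We have $\mathbb E\hat\Phi=\Phi(p)$ and*
$$\operatorname{Var}\hat\Phi\le\sum_{\kappa\ne0}\frac{(e^2p/N)^\kappa\,(\partial^\kappa\Phi(p))^2}{\kappa!}.$$

*Proof.* Let $\xi_i=\mathbf e_{X_i}-\mathbb E\mathbf e_{X_i}$. We claim that
$$\hat\Phi=\sum_Sw(S)\,\nabla^{|S|}\Phi(p)[\xi_i:i\in S].\tag{1}$$
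By linearity, it suffices to take $\Phi(z)=\langle y,z\rangle^r/r!$ with $r\le c$. The elementary symmetric polynomials $E_s$ in $c$ variables satisfy
$$\frac{E_s(a+z_1,\dots,a+z_c)}{(c)_s}=\sum_{j\le s}\frac{a^{s-j}}{(s-j)!}\,\frac{E_j(z)}{(c)_j}.$$
Apply this within each source and multiply over sources. Up to degree $c$ in $y$, we obtain
$$\sum_Sw(S)\prod_{i\in S}\langle y,\mathbf e_{X_i}\rangle=e^{\langle y,p\rangle}\sum_Sw(S)\prod_{i\in S}\langle y,\xi_i\rangle .$$
The degree-$r$ part is (1), which gives unbiasedness.

Since $(c)_s\ge(c!)^{s/c}\ge(c/e)^s$, we have $w(S)\le(e/N)^{|S|}$. Moreover, $\sum_i\mathbb E\xi_i\xi_i^\top\preceq\operatorname{diag}(Np)$. Now apply Lemma 4.1 to $\Phi(p+\cdot)$ and the vectors $e\xi_i/N$. ∎

In the toy example, each of the two collisions contributes $2\cdot\frac18$, so the estimate is exactly $1/2$.

## 5 Weighted Collision Tester

Flattening uses some samples to find frequent symbols, and then down-weights those symbols in an $\ell_2$ statistic. When $c=2$, a source that gives up a sample can no longer estimate its own collision probability. We therefore let only some sources do so.

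List all sources as $r_1,\dots,r_{2T}$, with sign $s_t=1$ for those of $p$ and $s_t=-1$ for those of $q$. Let $\Delta=\sum_ts_tr_t=T(p-q)$ and $\Lambda=\sum_tr_t$.

**Definition 5.1 (Weighted Collision Statistic).** Let $c\ge2$ and $1\le m\le\min(k,T)$. Each source independently *donates* its first sample with probability $m/2T$. If $M_x$ donated samples equal $x$, let $w_x=1/(1+M_x)$, and write $\langle f,g\rangle_w=\sum_xw_xf_xg_x$.

Let $\hat r_t$ be the empirical distribution of the remaining samples of source $t$. Let $Y_t=w_x$ if at least two samples remain and the first two both equal $x$, and let $Y_t=0$ otherwise. Define
$$Z=\sum_{t\ne t'}s_ts_{t'}\langle\hat r_t,\hat r_{t'}\rangle_w+\sum_tY_t .$$

**Proposition 5.2 (Bias and Variance of $Z$).** *Let $V=\sum_xw_x^2\Lambda_x^2$. Conditionally on the donations,*
$$\mathbb EZ=\|\Delta\|_w^2-B,\qquad\operatorname{Var}Z\lesssim V+\sqrt V\,\|\Delta\|_w^2 .$$
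*Here $B=0$ if $c\ge3$, and $B$ lies between $0$ and the number of donors if $c=2$. Unconditionally, $\mathbb EV\le4T^2/m$.*

*Proof.* Let $\xi_t=s_t(\hat r_t-r_t)$, whose covariance is at most $\operatorname{diag}(r_t)$. The first sum in $Z$ equals
$$\|\Delta\|_w^2-\sum_t\|r_t\|_w^2+2\sum_t\langle\xi_t,\Delta-s_tr_t\rangle_w+\sum_{t\ne t'}\langle\xi_t,\xi_{t'}\rangle_w .$$
We have $\|r_t\|_w^2\le1$, and $\mathbb EY_t=\|r_t\|_w^2$ whenever two samples remain. This gives the mean.

The linear term has variance at most $8\sum_xw_x^2\Lambda_x\Delta_x^2+8V\le8\sqrt V\|\Delta\|_w^2+8V$. The quadratic term has variance at most $2V$ by Lemma 4.1, and $\sum_tY_t$ has variance at most $V$.

Finally, $M_x$ is a sum of independent Bernoulli variables with total mean $\mu=m\Lambda_x/2T$. Hence
$$\mathbb Ew_x^2\le\mathbb Ew_x=\int_0^1\mathbb Ez^{M_x}dz\le\int_0^1e^{-\mu(1-z)}dz\le1/\mu .$$
Since $\sum_x\Lambda_x=2T$, the bound on $\mathbb EV$ follows. ∎

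**Theorem 5.3.** *A closeness tester exists if $c\ge3$ and $T\ge C(k^{2/3}/\varepsilon^{4/3}+\sqrt k/\varepsilon^2)$. It also exists if $c=2$ and $T\ge C(k^{3/4}/\varepsilon^{3/2}+\sqrt k/\varepsilon^2)$.*

*Proof.* Reject when $Z\ge\theta:=T^2\varepsilon^2/42k$. By Markov's inequality, with probability at least $0.9$ there are at most $20m$ donors and $V\le80T^2/m$. Condition on such donations.

If $p=q$, then $\Delta=0$ and $\mathbb EZ\le0$. If $\|p-q\|_1\ge\varepsilon$, Cauchy–Schwarz gives $\|\Delta\|_w^2\ge T^2\varepsilon^2/(k+20m)\ge2\theta$. By Chebyshev's inequality, the test errs with probability at most $0.1$ provided that $\theta\ge CT/\sqrt m$ and, when $c=2$, $\theta\ge40m$. These conditions hold with $m=\min(k,T)$ for $c\ge3$, and with $m=\min(k,T^{2/3})$ for $c=2$. ∎

## 6 Suboptimality of Two Samples per Source

The bias $B$ might appear to be a defect of this particular statistic. We now show that no tester avoids its cost.

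**Theorem 6.1.** *There are absolute constants $b,\varepsilon_0,k_0>0$ such that, for $c=2$, $k\ge k_0$ and $\varepsilon\le\varepsilon_0$, no closeness tester exists if*
$$T\le b\left(\frac{k^{3/4}}{\varepsilon^{3/2}\sqrt{\log k}}+\frac{\sqrt k}{\varepsilon^2}\right).$$

The proof occupies this section. Discrepancies of random sign on light symbols change the law of the data through a second derivative. Because the likelihood is quadratic in each source, we can move this derivative to heavy symbols, where sampling noise hides it.

### 6.1 Instances as Operators

We use the domain $[k]\cup\{*\}$, which affects only constants. A *configuration* $z$ lists the masses $p_t(x),q_t(x)$ for $x\in[k]$. Each source puts its remaining mass on $*$. The law $P(z)$ of the data is a vector of polynomials of degree at most two in the variables of each source. We use these polynomials to define $P(z)$ for every $z$, as a signed measure. All operators below act on the finite-dimensional space of polynomials with this degree bound.

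Fix a unit of mass $\eta>0$ and a symbol $x$. Let
$$\partial_t=\eta\,\frac{\partial}{\partial p_t(x)},\qquad\ell=\frac1T\sum_t\partial_t,\qquad m=\frac1{2T}\sum_t\partial_t^2 .$$
We add mass to $x$ in two ways.

- A *spread* $\alpha\ge0$ adds $\eta\alpha/T$ to every $p_t(x)$. It acts as $e^{\alpha\ell}$.
- An *atom* $a\in[0,1]$ adds $\eta a$ to $p_t(x)$ for an independent uniform $t$. Since $\partial_t^3=0$, it acts in expectation as $u(a)=1+a\ell+a^2m$.

Define $\ell',m',u'$ in the same way for $q$, and put $\sigma=\ell+\ell'$ and $\nu=\ell-\ell'$. All these operators commute.

**Definition 6.2 (Type).** A type $\tau$ consists of spreads $\alpha,\alpha'$ and finite lists of atoms $(a_i),(a'_j)$. Its operator is
$$[\tau]=e^{\alpha\ell+\alpha'\ell'}\prod_iu(a_i)\prod_ju'(a'_j).$$
Its *size* is $\alpha+\alpha'+\sum a_i+\sum a'_j$. It is *balanced* if $\alpha=\alpha'$ and $\sum a_i=\sum a'_j$. *Shifting* it by $\delta$ replaces $(\alpha,\alpha')$ by $(\alpha+\delta,\alpha'-\delta)$, which multiplies $[\tau]$ by $e^{\delta\nu}$.

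If every symbol has a balanced type, then $p=q$. For a signed measure $\gamma$ on types, write $[\gamma]=\int[\tau]\,\gamma(d\tau)$.

### 6.2 Moving the Second Derivative

Regard $\ell,m,\ell',m'$ as indeterminates for the moment. A *block* is the polynomial $[\tau]$ of a balanced type with zero spread. The linear span $\mathcal A$ of the blocks is an algebra. Let $\mathcal I\subset\mathcal A$ be the ideal of elements with zero constant term.

**Lemma 6.3.** *The algebra $\mathcal A$ is generated by finitely many blocks, and $\nu^2\mathcal I\subseteq\nu\mathcal I+\mathcal I$.*

*Proof.* Write $\ell=y_1+y_2$, $m=y_1y_2$ and $s_r=y_1^r+y_2^r$, and similarly with primes. As a formal series in the $y$'s, the logarithm of a block is
$$\sum_{r\ge1}\frac{(-1)^{r-1}}r\Big(s_r\sum_ia_i^r+s'_r\sum_j(a'_j)^r\Big).$$
Its linear term is a multiple of $\sigma$. So $\mathcal A$ is contained in the algebra generated by $\sigma$ and by $s_r,s'_r$ for $r\ge2$.

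Conversely, scaling all atoms by a factor in $[0,1]$ preserves balance. By interpolation in that factor, every homogeneous component of a block lies in $\mathcal A$. Hence so does every homogeneous component of its logarithm. The blocks $u(1)u'(1)$ and $u(\frac12)^2u'(1)$ yield $s_r+s'_r$ and $2^{1-r}s_r+s'_r$. Thus the two algebras are equal.

Newton's recurrence $s_{r+2}=\ell s_{r+1}-ms_r$, together with $2m=\ell^2-s_2$, gives
$$\ell^3=3\ell s_2-2s_3,\qquad\ell^2s_r=2\ell s_{r+1}+s_2s_r-2s_{r+2}.\tag{2}$$
By the first identity, $\mathbb R[\ell,m,\ell',m']$ is a finite module over the Noetherian ring $\mathbb R[s_2,s_3,s'_2,s'_3]\subseteq\mathcal A$. Its submodule $\mathcal A$ is therefore finite too. This proves the first claim.

Let $\mathcal J=\nu\mathcal I+\mathcal I$. This is an $\mathcal A$-module that contains $\ell\mathcal I$ and $\ell'\mathcal I$. For $r\ge2$, (2) gives $\ell^2s_r\in\mathcal J$, and hence $\nu^2s_r=(2\ell-\sigma)^2s_r\in\mathcal J$. Likewise $\nu^2s'_r\in\mathcal J$. Finally, $3\sigma\nu^2=4(\ell^3+\ell'^3)-\sigma^3\in\mathcal J$ by (2). The elements $\sigma$ and $s_r,s'_r$ with $r\ge2$ generate $\mathcal I$, so the second claim follows. ∎

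Fix generating blocks $B_1,\dots,B_J$. They do not depend on $k,T,\varepsilon$ or $\eta$. Put $G_0=\sigma$ and $G_j=B_j-1$, so that $G_1,\dots,G_J$ generate the ideal $\mathcal I$. The operator
$$M(\theta)=\exp\sum_{j=0}^J\theta_jG_j$$
describes a random balanced type with both spreads equal to $\theta_0$ and with independent Poisson$(\theta_j)$ numbers of copies of the blocks $B_j$.

Fix a smooth probability density $\rho$ supported in $[1,2]^{J+1}$. Let $\pi_R$ be the law of this random type with parameter $R\theta$, where $\theta\sim\rho$. Its mean size is at most $CR$.

We also need a dominating law $\mu_R$. It is defined like $\pi_R$, except that $\theta$ is uniform on the cube and one further block is appended. That block is chosen uniformly from a fixed finite list, which includes the empty block and is specified in the next proof. Under $\mu_R$, the spreads lie in $[R,2R]$ and the mean size is at most $C(1+R)$. Also, $\pi_R\le C\mu_R$.

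**Lemma 6.4 (Transport).** *There are signed measures $\gamma_R,\zeta_R$ on balanced types such that*
$$\nu^2\frac{d}{dR}[\pi_R]=\nu[\gamma_R]+[\zeta_R],\qquad|\gamma_R|+|\zeta_R|\le\frac{C}{1+R}\,\mu_R .$$

*Proof.* By Lemma 6.3, $\nu^2G_i=\sum_{j\ge1}(\nu f_{ij}+g_{ij})G_j$ for some fixed $f_{ij},g_{ij}\in\mathcal A$. Differentiating $[\pi_R]=\int\rho(\theta)M(R\theta)\,d\theta$ gives
$$\nu^2\frac d{dR}[\pi_R]=\sum_{i\ge0,\,j\ge1}(\nu f_{ij}+g_{ij})H_{ij},$$
where integration by parts provides two expressions:
$$H_{ij}=\int\theta_i\rho(\theta)\,G_jM(R\theta)\,d\theta=-\frac1R\int\frac{\partial(\theta_i\rho)}{\partial\theta_j}\,M(R\theta)\,d\theta .$$
Use the first for $R<1$ and the second for $R\ge1$. Expand $f_{ij}$, $g_{ij}$, $f_{ij}G_j$ and $g_{ij}G_j$ as finite linear combinations of blocks, and put these blocks in the list that defines $\mu_R$. Multiplying by a block appends its atoms, so the expansion gives the required measures. ∎

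### 6.3 The Two Priors

By (F1), we may assume $T\ge b_0\max(k^{2/3},\sqrt k/\varepsilon^2)$ for an absolute constant $b_0>0$. For $b\le b_0/2$, the hypothesis of Theorem 6.1 then gives $T\le2bk^{3/4}/(\varepsilon^{3/2}\sqrt{\log k})$. With a constant $b_1\le1$ chosen below, set
$$\eta=\frac1{100\log k},\quad K=(\eta T)^{1/3},\quad\lambda=\frac{b_1T}{\eta k},\quad d=\frac{2\varepsilon T}{\eta k},\quad h=\frac{d^2}4,\quad\chi=\frac{\varepsilon^2T^{4/3}}{\eta^{2/3}k}.$$
Then $\chi\le Cb^{4/3}$, so $\chi$ can be made an arbitrarily small constant. Substitution gives
$$hK/\lambda=\chi/b_1,\qquad kh\eta^2/K^2=\chi .\tag{3}$$

Since $\varepsilon^2\ge b_0\sqrt k/T$, we have $T^{2/3}/(\eta^{4/3}k)\le\chi^2/b_0^2\le1$. Hence $\lambda\le K$ and $T\le k^{3/2}$. For large $k$ we also have $K\ge k^{1/5}$ and $\lambda K^3=b_1T^2/k\ge16$. Consequently
$$\delta_R:=(R/K)^{3/4}\le\min(1,R/2)\qquad\text{for }R\in[\lambda,K].$$
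Taking $\varepsilon_0\le b_1/4$ ensures $d\le\lambda/2$.

Let $\gamma=\int_\lambda^K\gamma_R\,dR$ and $\zeta=\int_\lambda^K\zeta_R\,dR$. Lemma 6.4 gives
$$\nu^2[\pi_\lambda]+\nu[\gamma]+[\zeta]-\nu^2[\pi_K]=0.\tag{4}$$
Applying (4) to the constant polynomial shows that the positive and negative parts $\zeta^+,\zeta^-$ have equal mass.

The *alternative prior* is the following mixture of types. Each type carries a power series $Q(y)$, called its *mark*, which is used only in the analysis.

1. With weight $1/2$, draw from $\pi_\lambda$ and shift by $\delta=\pm d$ with a fair sign. The mark is $e^{-\delta y}\sum_{r\le3}(\delta y)^r/r!$.
2. Draw $(R,\tau)$ from the measure $h\delta_R^{-1}|\gamma_R|(d\tau)\,dR$ on $\lambda\le R\le K$. Shift by $\delta=\pm\delta_R$, using the sign of $\gamma_R$ at $\tau$. The mark is $e^{-\delta y}(1+\delta y)$.
3. Draw from the measure $h\pi_K$. The mark is $1-y^2$.
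4. Draw from the measure $h\zeta^+$. The mark is $1$.

The remaining weight goes to the empty type, with mark $1$. The *null prior* is the same mixture without shifts, with all marks equal to $1$, and with $\zeta^-$ in place of $\zeta^+$. All its types are balanced. Write $\mathbb E_1$ and $\mathbb E_0$ for expectations under the alternative and null priors. The difference $\mathbb E_1\,Q(\nu)[\tau]-\mathbb E_0[\tau]$ is $h$ times the left side of (4), so
$$\mathbb E_1\,Q(\nu)[\tau]=\mathbb E_0[\tau].\tag{5}$$

Parts 2–4 have total weight at most
$$h+Ch\int_\lambda^K\frac{dR}{R\delta_R}\le ChK/\lambda .$$
By (3), this is below $1/2$ for small $\chi$, so the priors are well defined. These parts contribute at most $ChK+Ch\int_0^KdR/\delta_R\le ChK$ to the mean size. Once $\chi\le b_1$, the mean size under either prior is thus at most $C_1\lambda$, with $C_1\ge1$ independent of $b_1$. We fix $b_1=1/(100C_1)$.

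Each symbol now draws its type independently, and the atoms are placed at random. This produces a configuration $z$. Call it *valid* if every source has mass at most $1/2$ on $[k]$.

**Lemma 6.5 (Overflow).** *Let each symbol be drawn independently from either prior.*

*(a) With probability $1-O(k^{-10})$, every source has mass at most $1/4$ on $[k]$.*

*(b) If a fixed symbol has masses $z_1,\dots,z_{2T}$ in the sources, then $X=\sum_t(z_t-\frac14)_+$ satisfies $\mathbb E[e^{8X};X>0]=O(k^{-10})$.*

*Proof.* Apart from shifts and the empty type, each prior is bounded by a constant times a mixture of the laws $\mu_R$ with $R\le K$. So each spread is at most $3K$, and the number $n$ of atoms of a symbol satisfies $\mathbb Ee^{2n}\le e^{CK}$.

(a) All sizes are at most $CK$, except with probability $ke^{-K}$. Their sum has mean at most $T/(100\eta)$. By a Chernoff bound for the truncated sizes, the sum is at most $T/(20\eta)$, except with further probability $e^{-\Omega(T/K)}$.

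Given such types, the mass of a source divided by $\eta$ is a constant plus independent terms in $[0,1]$, with total mean at most $1/(20\eta)$. It exceeds $1/(4\eta)$ with probability at most $\exp(\frac{e-1}{20\eta}-\frac1{4\eta})\le k^{-12}$. Take a union bound over the $2T\le2k^{3/2}$ sources.

(b) Let $Y$ count the atoms that land on a source already holding an atom of this symbol. The spread contributes at most $\eta$ to each $z_t$. Hence $X\le\eta Y$, and $X>0$ implies $Y\ge1/(8\eta)$.

Each atom is counted with conditional probability at most $n/T$, so $\mathbb E[e^Y\mid n]\le\exp\min(n,2n^2/T)$. Splitting at $n=\sqrt T$ gives $\mathbb Ee^Y\le e^2+e^{CK-\sqrt T}\le C$. Therefore $\mathbb E[e^{8X};X>0]\le e^{1-1/(8\eta)}\,\mathbb Ee^Y=O(k^{-10})$. ∎

### 6.4 Indistinguishability

Call a symbol *marked* if it comes from part 1, 2 or 3 of the alternative prior. Let $R_x$ equal $\lambda$, $R$ or $K$, respectively. A marked symbol satisfies
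$$p_t(x),\,q_t(x)\ge\eta R_x/2T\qquad\text{for all }t.\tag{6}$$
Let $\nu_x$ be the operator $\nu$ of symbol $x$. With products over the marked symbols, define
$$\mathbf Q=\prod_xQ_x(\nu_x),\qquad\|\mathbf Q\|=\prod_x\|Q_x\|_{\omega_x},\qquad\omega_x=16\eta/R_x .$$

**Lemma 6.6.** *If $z$ is valid and satisfies (6), then*
$$\|(\mathbf QP)(z)-P(z)\|_1^2\le\|\mathbf Q\|^2-1 .$$
*If moreover $w\ge0$ has total mass $|w|$, then $\|(\mathbf QP)(z+w)\|_1\le e^{4|w|}\|\mathbf Q\|$.*

*Proof.* Shift each marked symbol $x$ by $y_x$. The likelihood ratio with respect to $P(z)$ is $\prod_i(1+\langle y,\xi_i\rangle)$, with one independent centered vector $\xi_i$ for each of the $4T$ samples. For a sample from source $r$,
$$\mathbb E\langle y,\xi_i\rangle^2=\frac{\eta^2}{T^2}\Big(\sum_x\frac{y_x^2}{r(x)}+\frac{(\sum_xy_x)^2}{r(*)}\Big)\le\frac{2\eta^2}{T^2}\sum_x\frac{y_x^2}{r(x)}\le\frac{4\eta}T\sum_x\frac{y_x^2}{R_x}.$$
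The first inequality uses Cauchy–Schwarz and validity, and the second uses (6). Thus $\sum_i\mathbb E\xi_i\xi_i^\top\preceq\operatorname{diag}(\omega)$.

The density of $(\mathbf QP)(z)$ with respect to $P(z)$ is $\sum_SQ[S]$, where $Q(y)=\prod_xQ_x(y_x)$ and $Q(0)=1$. Lemma 4.1 gives the first claim. It also gives $\|(\mathbf QP)(z)\|_1\le\|\mathbf Q\|$, and the same bound holds for the law of any subset of the samples.

At $z+w$, the law of a sample from source $t$ gains a signed measure of norm $2|w_t|$ that does not depend on $y$. Expand the product over samples. In each term, $\mathbf Q$ acts only on the original laws of a subset of the samples. The total norm is therefore at most $\|\mathbf Q\|\prod_t(1+2|w_t|)^2\le e^{4|w|}\|\mathbf Q\|$. ∎

*Proof of Theorem 6.1.* We first bound $\|\mathbf Q\|$. In parts 1 and 2 we have $|Q^{(r)}(0)|\le(2|\delta|)^r$. These derivatives vanish for $1\le r\le3$ in part 1, and for $r=1$ in part 2. Also $\delta_R^2/R\le1$, and
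$$k(d^2\eta/\lambda)^4\asymp\varepsilon^8T^4/k^3\le\chi^3 .$$
So $\delta^2\omega=O(1)$ in both parts, and the first nonvanishing term controls $\|Q\|_\omega^2-1$. Using (3),
$$k\,\mathbb E_1(\|Q\|_\omega^2-1)\lesssim k\Big(\frac{d^2\eta}\lambda\Big)^4+kh\int_\lambda^K\Big(\frac{\delta_R^2\eta}R\Big)^2\frac{dR}{R\delta_R}+\frac{kh\eta^2}{K^2}\lesssim\chi ,$$
since the integral is at most $4\eta^2/K^2$. By independence, $\mathbb E\|\mathbf Q\|^2\le e^{C\chi}\le2$, whichever prior each symbol uses.

We now change the prior one symbol at a time. In hybrid $j$, the symbols $x\le j$ use the null prior and the others use the alternative prior. Under this hybrid, let
$$L_j=\mathbb E\big[\mathbf 1\{z\text{ valid}\}\,(\mathbf QP)(z)\big].$$
Let $A_j$ be the event that the symbols other than $j$ put mass at most $1/4$ in every source. Conditioning on those symbols and applying (5) shows that $\mathbb E[\mathbf 1_{A_j}(\mathbf QP)(z)]$ is the same in hybrids $j-1$ and $j$.

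The two indicators differ in two cases.

- If $z$ is valid and $A_j$ fails, then $\|(\mathbf QP)(z)\|_1\le\|\mathbf Q\|$.
- If $A_j$ holds and $z$ is invalid, then symbol $j$ has $X>0$. Capping its masses at $1/4$ gives a valid configuration that satisfies (6). Hence $\|(\mathbf QP)(z)\|_1\le e^{4X}\|\mathbf Q\|$.

Cauchy–Schwarz and Lemma 6.5 give $\|L_j-L_{j-1}\|_1=O(k^{-5})$. Summing over $j$ and applying the first part of Lemma 6.6 to $L_0$, we obtain
$$\big\|\mathbb E_0[\mathbf 1\{\text{valid}\}P(z)]-\mathbb E_1[\mathbf 1\{\text{valid}\}P(z)]\big\|_1\le\sqrt{e^{C\chi}-1}+O(k^{-4})\le0.1 .$$

Under both priors, $z$ is valid with probability $1-o(1)$. Under the null prior, $p=q$. Under the alternative prior, with probability $1-o(1)$ at least $k/4$ symbols come from part 1. Each has $|p(x)-q(x)|=2d\eta/T=4\varepsilon/k$, so $\|p-q\|_1\ge\varepsilon$. A tester would separate the two measures above by $1/3-o(1)$, a contradiction. ∎

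## 7 Two-Stage Entropy Estimator

For closeness testing, three samples per source remove the cost of heterogeneity. For entropy, the required number grows with $k$. Let $L=\min(c,\log k)$ and $D=\lfloor\min(c/2,\gamma\log k)\rfloor$, where $\gamma$ is a small constant.

**Definition 7.1 (Two-Stage Estimator).** If $D=0$, return the entropy of the empirical distribution. Otherwise, form two groups with $\lfloor c/2\rfloor$ samples from every source. Each group has size $n=T\lfloor c/2\rfloor$. Let $\hat p$ be the empirical distribution of the first group.

Set $h=AD/n$ for a large constant $A$, and $a_x=\max(\hat p(x),h)$. If $\hat p(x)\le h$, let $g_x$ be the approximating polynomial in (F3). Otherwise, let $g_x$ be the degree-$D$ Taylor polynomial of $\varphi$ at $1$. Using the second group, return the pooled estimate of
$$\Phi(z)=\sum_x\big(z_x\log(1/a_x)+a_x\,g_x(z_x/a_x)\big).$$

**Theorem 7.2.** *This estimator has mean squared error $\lesssim(k/NL)^2+(\log k)^2/N$.*

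*Proof.* We use the standard bound $\sum_xp(x)\log^2p(x)\lesssim(\log k)^2$.

If $D=0$, then $L=O(1)$. For the empirical distribution $\hat p$ of all samples, write $H(\hat p)=-\sum_x\hat p(x)\log p(x)-\mathrm{KL}(\hat p\|p)$. The first term is unbiased and has variance $\lesssim(\log k)^2/N$. The second has $L^2$ norm at most $2k/N$, by (F5) and Minkowski's inequality.

Now let $D\ge1$, so that $D\asymp L$ and $n\asymp N$. Fix $x$ and drop it from the notation. Put $y=p/a$, $v=1-y$ and $Z=|\sqrt{\hat p}-\sqrt p|/\sqrt h$. By (F5), $\Pr(Z\ge z)\le2e^{-ADz^2}$.

Let $\mathcal E$ denote any quantity of the form $(C(1+Z))^{CD}$, with $C$ independent of $A$. For large $A$,
$$\mathbb E\,\mathcal E\le C^D,\qquad\mathbb E[\mathcal E^2;Z>1/5]\lesssim e^{-D}.$$
We always have $y\le(1+Z)^2$. Both choices of $g$ have coefficients at most $C^D$ in absolute value, so $|g^{(r)}(y)|\le r!\,\mathcal E$. When $\hat p>h$, we also have
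$$av^2\le hZ^2(2+Z)^2,\qquad g(y)=v-\sum_{j=2}^D\frac{v^j}{j(j-1)},\qquad|\varphi(y)-v|\le v^2.\tag{7}$$

*Bias.* Given the first group, symbol $x$ contributes $a(g(y)-\varphi(y))$ to the bias. This is at most $h\mathcal E$ in absolute value: either $a=h$, or (7) applies.

If $Z\le1/5$, the contribution is $O(h/D^2)$. For $\hat p\le h$ this is (F3), since $y\le4$. For $\hat p>h$ we have $|v|\le1/2$ and $av^2\le h$, and we sum the tail of the Taylor series. By Minkowski's inequality, the total conditional bias has $L^2$ norm $\lesssim kh/D^2\asymp k/(nD)$.

*Variance.* In Proposition 4.3, the term of order $r$ for symbol $x$, with $2\le r\le D$, is
$$\frac{(e^2p/n)^r\,a^{2-2r}g^{(r)}(y)^2}{r!}\le a^2\Big(\frac{e^2yD}{na}\Big)^r\mathcal E\le h^2\mathcal E .$$
The term of order one is $e^2(p/n)(g'(y)-\log a)^2$. Here $p\,g'(y)^2\le2p+h\mathcal E$, by (7) if $\hat p>h$ and by $p=hy$ otherwise. Moreover, $a\le A$ and $a\ge p/(1+Z)^2$, so $|\log a|\le\log A+\log(1/p)+2Z$.

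Summing over $x$ and $r$, the expected conditional variance is $\lesssim(\log k)^2/n+kh^2C^D$. For small $\gamma$ we have $D^4C^D\lesssim k$, so the last term is $\lesssim(k/nD)^2$. ∎

### 7.1 A Matching Lower Bound

**Theorem 7.3.** *If $NL\ge k$, then $\mathcal R\gtrsim(k/NL)^2+(\log k)^2/N$. If $NL<k$, then $\mathcal R\gtrsim1$.*

*Proof.* By (F2), it remains to prove $\mathcal R\gtrsim\min(1,k/Tc^2)^2$ when $k$ is large, $c\le\log k$ and $N\ge k/\log k$.

Apply (F4) with $D=\max(c,D_0)$ for a large constant $D_0$, so that $\beta\asymp c^{-2}$. As in [13], let $W$ have law $(\beta/w)\Pr(X\in dw)$ on $[\beta,1]$, with the remaining mass at $0$. Define $W'$ from $X'$ in the same way. Both have mean $\beta$, and their first $D$ moments agree. The binary entropy $h_2$ satisfies
$$\frac{h_2(w)}w=\log\frac1w+1-\sum_{r\ge1}\frac{w^r}{r(r+1)} .$$
The terms with $r>D$ sum to at most $1/(D+1)$. Hence $\mathbb Eh_2(W)-\mathbb Eh_2(W')\gtrsim\beta$.

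Let
$$T_0=\min\big(T,\lfloor(k-1)/2\rfloor\big),\qquad m=\min\big(\lfloor(k-1)/T_0\rfloor-1,\ \lfloor1/\beta\rfloor\big).$$
Give each of the first $T_0$ sources $m+1$ symbols of its own. Let all other sources be point masses on one further symbol. Each of the first $T_0$ sources draws independent copies $W_1,\dots,W_m$ of $W$. It gives its $i$-th symbol mass $W_i\prod_{j<i}(1-W_j)$, and its last symbol the remainder. A second prior uses $W'$ instead.

The probability of any $c$ samples from a source has degree at most $c$ in each $W_i$. So the data has exactly the same law under both priors.

Since the supports are disjoint, $T\,H(p)$ equals a constant plus $\sum_{t\le T_0}H(p_t)$. The chain rule gives
$$\mathbb EH(p_t)=\mathbb Eh_2(W)\sum_{i=0}^{m-1}(1-\beta)^i,$$
and the sum is $\asymp m$. Thus the means of $T\,H(p)$ under the two priors differ by at least a constant times
$$G:=T_0m\beta\asymp\min(T,k/c^2)\gtrsim k/(\log k)^2 .$$
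Also $H(p_t)\le\log k$ and $\mathbb EH(p_t)\le m\beta\log(e/\beta)$. So both variances are $O(G(\log k)^2)=o(G^2)$. Every estimator therefore has mean squared error $\gtrsim(G/T)^2$ under one of the priors. ∎

In particular, estimating entropy to a sufficiently small constant accuracy takes $\Theta(k/\min(c,\log k))$ samples in total.

## 8 Conclusion

We studied how the number of samples per source limits inference about an average distribution. Two samples recover the i.i.d. rate for identity testing, but closeness testing needs three, and entropy estimation needs order $\log k$. Below these thresholds, we found the exponent $3/4$ for two-sample closeness testing and the exact order of the entropy risk.

The two-sample bounds still differ by a factor $O(\sqrt{\log k})$. This factor arises only from keeping randomly placed atoms from overfilling a source, and we do not know whether it can be removed. It would also be interesting to find the corresponding threshold for independence testing.
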